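# Disordered Pendula at Frequencies of Order √N: Dyson's β-Ensembles, Coulomb Interactions, and the Scaling of Participation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg and Riser found numerically that the modes of a disordered $N$-segment pendulum cross over from level repulsion to localization, and left the large-$N$ scaling of the participation ratio open. We determine the limit at frequencies $\omega=\nu\sqrt N$, for i.i.d. masses, lengths and charges bounded away from zero and infinity. For the uncharged pendulum the local spectrum converges to the random matrix process $\mathrm{Sine}_\beta$ with $\beta=4g/\sigma^2\nu^2$, where $\sigma^2>0$ is the variance of the difference between normalized mass and length. One mechanical system thus realizes every Dyson index. The number of angles taking part in a mode is $N^{D+o(1)}$, with an explicit exponent $D$ that is singular at the GUE and GOE frequencies. For the charged pendulum, which has no transfer matrix of bounded size, we prove that after averaging over $\nu$ the local spectrum converges to that of an explicit random Dirac equation. In all cases we obtain the limiting law of the mode shapes and the scaling function of the participation ratio. For charged pendula the latter is computed with an arbitrarily small fraction of each end removed.

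## I. INTRODUCTION

### A. The Disordered Pendulum

Feinberg and Riser [1] proposed the following system as a concrete example of a highly connected mechanical structure. A planar chain of $N$ rigid massless segments hangs in a gravitational field $g\ge0$. We number its nodes from the free end, so that node $N+1$ is the support. Node $j$ has mass $m_j/N$ and charge $Qq_j/(N\sqrt{\log N})$, and the segment above it has length $l_j/N$. All pairs of charges repel by Coulomb's law.

Throughout, $(g,Q)\ne(0,0)$, and the triples $(m_j,l_j,q_j)$ are i.i.d., have mean $(1,1,1)$, and lie in a compact subset of $(0,\infty)^3$. We assume
$$\sigma^2=\mathrm{Var}(m_j-l_j)>0 .$$
This covers the three disordered pendula simulated in [1].

Let $\omega_1\le\dots\le\omega_N$ be the frequencies of small oscillations. If mode $i$ has segment angles $\theta_j$, its participation ratio is
$$p_i=\frac{(\sum_j\theta_j^2)^2}{N\sum_j\theta_j^4}.$$
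We write $p_i^\epsilon$ for the same ratio with both sums restricted to $\epsilon N\le j\le(1-\epsilon)N$, with $0/0=0$. The energy profile $\mathfrak e_i$ is the probability measure on $[0,1]$ that gives the point $j/N$ the share of node $j$ in the kinetic energy.

The participation ratios plotted in [1] have a peak that drifts towards $\omega/N=0$ as $N$ grows. Its scaling is posed there as an open problem, and the simulations could not decide whether the levels under the peak repel. We study both questions at frequencies of order $\sqrt N$.

### B. Results

For $t\in(0,1]$ and $\nu>0$ define
$$T(t)=gt+\frac{Q^2}2,\qquad L=\int_0^1T^{-1/2},\qquad s(t)=\frac1L\int_0^tT^{-1/2},\qquad \gamma(t)=\frac{\sigma^2\nu^2}{8T(t)} .$$
Here $T$ is the effective tension, $s$ the normalized travel time and $\gamma$ the local Lyapunov exponent. We unfold the spectrum by
$$\lambda_i=2L(\omega_i-\nu\sqrt N).\tag{1}$$
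Point processes converge in law for the vague topology. $\mathrm{Sine}_\beta$ is the bulk limit of the Gaussian $\beta$-ensemble, with density $1/2\pi$ [2].

**Theorem 1 (uncharged pendulum).** *Let $Q=0$, fix $\nu>0$, and put $\beta=4g/\sigma^2\nu^2$.*

*(a) The process $\{\lambda_i\}$ converges to $\mathrm{Sine}_\beta$.*

*(b) For every $R$, uniformly over the modes with $|\lambda_i|\le R$, the quantity $\log(Np_i)/\log N$ converges in probability to*
$$D(\beta)=\begin{cases}0,&\beta\ge2,\\ 2/\beta-1,&1\le\beta\le2,\\ 1,&\beta\le1.\end{cases}$$

For the charged pendulum we need the Itô equation
$$da=\tfrac{i}{2}\lambda a\,ds+\gamma a\,dt+\sqrt\gamma\,\bar a\,dZ ,\tag{2}$$
where the real and imaginary parts of $Z$ are independent standard Brownian motions. For $Q>0$ it is regular on $[0,1]$. Let $\Lambda_\nu$ be the set of real $\lambda$ for which the solution with $a(0)=1$ has $a(1)\in e^{i\alpha}\mathbb R$, where $\alpha$ is an independent uniform angle.

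**Theorem 2 (charged pendulum).** *Let $Q>0$ and $g\ge0$. Let $\nu$ be uniform on a compact interval of $(0,\infty)$, independently of the pendulum. Then $(\nu,\{\lambda_i\})$ converges in law to $(\nu,\Lambda_\nu)$.*

For $g=0$, comparing the equation for $2\arg a$ with [3, Eq. (15)] identifies $\Lambda_\nu$ as the process $\mathrm{Sch}^*_\tau$ with $\tau=2\sigma^2\nu^2/Q^2$. Its repulsion is stronger than any power [3, Theorem 8]. Gravitational and Coulomb pendula therefore have different limiting statistics.

To describe the modes, put $\Gamma(t)=\int_1^t\gamma$. Let $U\in[0,1]$ have law $ds$, and let $B$ be an independent two-sided Brownian motion. Set
$$A_\nu(t)=\exp\big(2B(\Gamma(t)-\Gamma(U))-2|\Gamma(t)-\Gamma(U)|\big),$$
$$\mathcal P_\nu^\epsilon=\frac23\,\frac{\big(\int_\epsilon^{1-\epsilon}T^{-3/2}A_\nu\,dt\big)^2}{\int_\epsilon^{1-\epsilon}T^{-3}A_\nu^2\,dt}.\tag{3}$$

**Theorem 3 (modes of all three pendula).** *Let $0<\nu_1<\nu_2$ and $0<\epsilon<1/2$. For bounded continuous $\mathcal F$,*
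$$\frac1{\sqrt N}\,\mathbb E\sum_{\nu_1\le\omega_i/\sqrt N\le\nu_2}\mathcal F(\mathfrak e_i,p_i^\epsilon)\ \longrightarrow\ \frac L\pi\int_{\nu_1}^{\nu_2}\mathbb E\,\mathcal F\Big(\frac{A_\nu\,ds}{\int A_\nu\,ds},\mathcal P^\epsilon_\nu\Big)d\nu .$$
*For $Q=0$ this also holds with $\epsilon=0$, where $\mathcal P^0_\nu$ is given by (3) if $\beta<1$ and is zero if $\beta\ge1$.*

The scaling variable is therefore $\omega/\sqrt N$. The limiting participation ratio of the uncharged pendulum is positive exactly above the GOE frequency $2\sqrt{gN}/\sigma$. For the parameters of [1], namely $g=1$, $\sigma^2=1.16/12$ and $N=16384$, this threshold is $\omega/N=0.050$. The lower half-maximum of the peak reported there is $0.044$.

### C. Earlier Work

That about $\sqrt N$ modes of a disordered harmonic chain are extended goes back to Matsuda and Ishii [4]. Power-law growth of solutions under critically decaying disorder, or in a constant field, is due to Delyon, Simon and Souillard [5]. Our treatment of it uses Prüfer variables as in [6].

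Killip and Stoiciu [7], Kritchevski, Valkó and Virág [3], and Nakano [8] obtained $\beta$-ensembles from local operators whose disorder is made to decay at the critical rate. In the hanging chain the disorder is identically distributed, and gravity produces the critical rate. The homogeneous version of the shape $A_\nu$ was found by Rifkind and Virág [9], whose intensity computation we follow. Dumaz and Labbé [10] constructed the corresponding Dirac operator.

All these limit theorems rest on transfer matrices. For power-law hopping, Jiang and Shi [11] have proved localization at fixed disorder. We know of no earlier derivation of critical level statistics for a disordered chain with unscreened Coulomb couplings, and most of our work goes into that case.

### D. Plan of the Paper

Section II writes the pendulum as a string, counts its modes, and finds the diffusion limit of a nearest-neighbor chain. Section III treats the uncharged pendulum. In Section IV we reduce the charged pendulum to a nearest-neighbor chain with small kicks, and handle its ends by flux conservation and an ergodic theorem. Section V computes the law of the modes.

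## II. THE PENDULUM AS A STRING

### A. Quadratic Forms

Put $h=N^{-1/2}$, $\kappa=Q^2/\log N$ and $\xi_j=(m_j-1,l_j-1,q_j-1)$. We measure lengths in units of $h$, so that wavelengths are of order one. Set
$$x_j=h\sum_{i<j}l_i,\qquad \mu=h\sum_j m_j\delta_{x_j},\qquad q=h\sum_j q_j\delta_{x_j}.$$
A displacement is a continuous function $y$ on the chain with slope $\theta_j$ on segment $j$ and $y(x_{N+1})=0$. We set $y=0$ off the chain and write $y_j=y(x_j)$.

For $x<x'$ write $r=x'-x$ and $\Delta u=u(x')-u(x)$. To second order, the distance between two nodes is $r-\frac12\int_x^{x'}y'^2+(\Delta y)^2/2r$. The potential energy is thus proportional to the quadratic form of
$$\mathcal E(u,y)=\int Gu'y'\,dx+\kappa\,\mathcal C_q(u,y),\qquad \mathcal C_q=\iint_{x<x'}F\,dq\,dq,$$
$$F(x,x')=r^{-2}\int_x^{x'}u'y'-r^{-3}\Delta u\,\Delta y ,\tag{4}$$
where $G$ equals $G_j=gh^2(m_1+\dots+m_j)$ on segment $j$.

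Define $H$ by $\mathcal E(u,y)=\int u\,Hy\,d\mu$. Its eigenvalues are $(h\omega_i)^2$. When $y$ is a displacement, $\mathcal E(u,y)$ depends only on the values of $u$ at the nodes. Hence any $H^1$ function vanishing at the support is an admissible test function. We use the norm $\|y\|^2=h\int y^2d\mu$.

Fix a smooth nondecreasing $\eta$, equal to $0$ for $r\le1/2$ and to $1$ for $r\ge1$. Since $r^3F$ is the integral of $\Delta u'\Delta y'$ over ordered pairs of points in $[x,x']$,
$$\mathcal C_q=\int Su'y'\,dx+\iint_{x<x'}W\Delta u'\Delta y'\,dx\,dx'-\iint_{x<x'}\frac{\eta(r)}{r^3}\Delta u\,\Delta y\,dq\,dq.\tag{5}$$
Here $S(x)$ is the integral of $\eta r^{-2}dq\,dq$ over pairs of charges enclosing $x$. Likewise $W(x,x')$ is the integral of $(1-\eta)r^{-3}dq\,dq$ over pairs enclosing $[x,x']$. Counting pairs gives $0\le W\le C\mathbf 1_{r\le1}/(r+h)$. The last term of (5) is a bounded form on $L^2(\mu)$, so
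$$\int(G+\kappa S)y'^2dx\le\mathcal E(y,y)+C\kappa\int y^2d\mu.\tag{6}$$

We write $\langle x\rangle=1+|x|$. The letter $\zeta$ denotes a nonnegative random variable whose moments are all bounded, uniformly in $N$ and in any indices. It may change at each occurrence, and it never depends on the displacement under study.

By Hoeffding's inequality, with probability $1-O(N^{-10})$ every sum of $n$ consecutive $\xi_j$ is at most $\sqrt n\log N$ in size. We work on this event whenever convenient. On it, $\tilde\mu=\mu-dx$ and $\tilde q=q-dx$ give mass $O(h^{1/3})$ to bounded intervals of the chain. Integration by parts then gives, on segment $j$,
$$S=\bar S(t)+O(h^{1/3}),\qquad \bar S(t)=\log\frac{t(1-t)}h+\text{const},\qquad t=j/N,$$
uniformly for $t$ in compact subsets of $(0,1)$. In particular $G+\kappa S\to T$ there.

### B. Counting Modes

**Lemma 1.** *Fix $\nu$, and let $E_\epsilon=[0,\epsilon]\cup[1-\epsilon,1]$. Then*
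$$\limsup_N h\,\mathbb E\,\#\{i:h\omega_i\le\nu\}\le\frac{L\nu}\pi,\qquad \limsup_N h\,\mathbb E\sum_{h\omega_i\le\nu}\mathfrak e_i(E_\epsilon)\le C\epsilon^{1/3}.$$

*Proof.* Cut the nodes with $j/N\in E_\epsilon$ into blocks. At a distance of $d$ nodes from the nearer end, use single nodes if $d<N^{1/3}$, and about $\epsilon^{1/6}\sqrt d$ nodes otherwise. Let $\Pi$ be the projection in $L^2(\mu)$ onto functions that are affine on each block and zero elsewhere. Its rank is at most $C\epsilon^{1/3}\sqrt N$ for large $N$.

On a block $\mathsf b$ with $d\ge N^{1/3}$, the Poincaré inequality gives
$$\int_{\mathsf b}(y-\Pi y)^2d\mu\le C\epsilon^{1/3}\frac dN\,V_{\mathsf b},\qquad V_{\mathsf b}=\min_c\int_{\mathsf b}(y'-c)^2dx .$$
If $g>0$, then $d/N\le CG$ on the block.

If $Q>0$, write all of $\mathcal C_q(y,y)$ as a double integral of $(\Delta y')^2$. For $x\in\mathsf b$ and $r\le chd$, the kernel is at least $c/(r+h)$. Keep only the points $x'$ whose distance from $\mathsf b$ exceeds the length of $\mathsf b$. They contribute at least $c(\log d)V_{\mathsf b}$, and $\kappa\log d\ge c$. In both cases,
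$$\int_{\rm ends}(y-\Pi y)^2d\mu\le C\epsilon^{1/3}\mathcal E(y,y).\tag{7}$$

Now let $y$ lie in the span of the modes with $h\omega_i\le\nu$, and suppose $\Pi y=0$. By (6) and (7), the middle part of the chain satisfies
$$\int Ty'^2dx\le(\nu^2+C\epsilon^{1/3}+o(1))\int y^2dx .$$
By Weyl's law for the Neumann Sturm–Liouville problem, such functions form a space of dimension at most $(L\nu/\pi+C\epsilon^{1/3}+o(1))\sqrt N$. Adding the rank of $\Pi$ and letting $\epsilon\to0$ proves the first claim.

For the second claim, sum (7) over an orthonormal family of modes. The squared norms of their projections add up to at most the rank of $\Pi$. ∎

### C. A Nearest-Neighbor Chain

Let $T_c$ be a deterministic function, depending on $N$, that tends to $Q^2/2$ in $C^2_{\rm loc}(0,1)$. Put $\nu_\lambda=\nu+h\lambda/2L$, and consider
$$P_j=P_{j-1}-h\nu_\lambda^2m_jy_j,\qquad y_{j+1}=y_j+\frac{hl_jP_j}{G_j+T_c(j/N)}.\tag{8}$$
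For $Q=0$ and $T_c=0$ this is the eigenvalue equation of the pendulum, with $P_j=G_j\theta_j$.

Set $T_N(t)=gt+T_c(t)$ and $k=\nu/\sqrt{T_N}$. With coefficients evaluated at $j/N$, define
$$z_j=T_N^{1/4}y_j-\frac{iP_{j-1}}{\nu T_N^{1/4}},\qquad \varphi_j=\frac1h\int_{1/2}^{j/N}k\,dt,\qquad a_j=e^{-i\varphi_j}z_j .$$

**Lemma 2.** *The propagators of $a_{\lfloor tN\rfloor}$ converge in law, locally uniformly in $t\in(0,1)$ and $\lambda$, to those of $e^{i\Phi(t)}a(t)$, where $a$ solves (2). The real continuous process $\Phi$ is independent of $Z$ and does not depend on $\lambda$. The same holds if step $j$ is followed by a rotation through the angle $h\varpi(j/N)(q_j-l_j)$, with $\varpi$ continuous. For $Q=T_c=0$ the convergence extends to $t=1$.*

*Proof.* Each step is a real-linear map of determinant one. Expanding it gives
$$\begin{aligned}a_{j+1}-a_j={}&\frac{ihk}2\Big[(m_j+l_j-2)a_j+(m_j-l_j)e^{-2i\varphi_j}\bar a_j\Big]\\&+h^2\big(b_ja_j+b_j'e^{-2i\varphi_j}\bar a_j\big)+O(h^3\zeta|a_j|).\end{aligned}\tag{9}$$
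The coefficients $b_j,b_j'$ are polynomials in $\xi_j$, $\lambda$ and $h\sum_{i<j}\xi_i$, and are continuous in $j/N$. The part of $b_j$ containing $\lambda$ is $i\lambda m_j/(2L\sqrt{T_N})$.

Include $h\sum_{i<j}\xi_i$ in the state, and stop the state when it becomes large. Over $N^{3/4}$ steps it changes by $o(1)$, while $e^{-2i\varphi_j}$ and $e^{-4i\varphi_j}$ average to $o(1)$. These factors therefore drop out of the accumulated conditional means and covariances. The diffusion approximation theorem [12, Theorem 7.4.1] now gives convergence.

In the limit, $\bar a$ is multiplied by a rotation invariant complex white noise of variance $k^2\sigma^2dt/4=2\gamma\,dt$. This noise has zero covariation with the Brownian limit of $h\sum\xi_i$. The imaginary multiples of $a$, including the optional rotations, are driven by the latter. Apart from $\frac i2\lambda\,ds$, we collect them in $i\,d\Phi$.

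Removing the factor $e^{i\Phi}$ multiplies the complex noise by an adapted phase. By Lévy's characterization it remains Brownian and independent of $\Phi$. The real drift is fixed by the determinant condition, and this yields (2). Uniformity in $\lambda$ follows by variation of constants from $\lambda=0$. ∎

## III. THE UNCHARGED PENDULUM

### A. Growth of the Amplitude

Let $Q=0$. Rescaling frequencies, we may take $g=1$. Solve (8) from the free end, with $y_1=1$ and $P_0=0$. Let $M_j=m_1+\dots+m_j$, with the convention $M_0=1$. In this section it is convenient to use
$$z_j^\lambda=M_{j-1}^{1/4}y_j-\frac{iP_{j-1}}{h\nu M_{j-1}^{1/4}}.$$
For $j\asymp N$ this is the previous $z_j$, up to a constant factor and a relative error $o(1)$. The sequence $z^0_j=|z_j^0|e^{i\vartheta_j}$ does not depend on $N$.

**Lemma 3.** *For each $\delta>0$ there are variables $\zeta_j$ with uniformly bounded moments such that*
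$$\Big|\log\frac{|z^0_j|^2}{|z^0_i|^2}-\frac1\beta\log\frac ji\Big|\le\zeta_j+\delta\log\frac ji\qquad(i\le j).\tag{10}$$
*Moreover, for fixed $R$,*
$$\sup_{|\lambda|\le R}\ \max_{j\le\epsilon N}|z^\lambda_j/z_j^0-1|\le C\epsilon^{1/4}\tag{11}$$
*with probability tending to one as $\epsilon\to0$, uniformly in $N$.*

*Proof.* Put $\varepsilon_j=\nu M_{j-1}^{-1/2}$, which is predictable and of order $j^{-1/2}$. One step has the form $z\mapsto cz+c'\bar z$, with $|c|^2-|c'|^2=1$ and $|c'|=\varepsilon_j|m_j-l_j|/2+O(\varepsilon_j^2)$. It gives
$$\vartheta_{j+1}-\vartheta_j=\varepsilon_j(m_j\cos^2\vartheta_j+l_j\sin^2\vartheta_j)+O(\varepsilon_j^2),\tag{12}$$
$$\log\frac{|z^0_{j+1}|^2}{|z^0_j|^2}=\varepsilon_j(m_j-l_j)\sin2\vartheta_j+\varepsilon_j^2\Theta(\vartheta_j,\xi_j)+O(\varepsilon_j^3),$$
where $\Theta$ is a trigonometric polynomial in $\vartheta_j$. The angular mean of $\log|c+c'e^{-2i\vartheta}|^2$ is $\log(1+|c'|^2)$. Hence the constant term of $\Theta$ is $(m_j-l_j)^2/4$.

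For $n\ne0$, the variables $\varepsilon_j(e^{in\vartheta_{j+1}}-e^{in\vartheta_j})$ have bounded partial sums, by summation by parts. By (12), their conditional means are $in\varepsilon_j^2e^{in\vartheta_j}+O(j^{-3/2})$. The oscillating terms of $\Theta$ therefore contribute only a martingale and a bounded term, so that
$$\log|z^0_j|^2=\frac1\beta\sum_{i<j}\frac1{M_i}+\mathcal M_j+O(1),$$
where $\mathcal M$ is a martingale with increments $O(j^{-1/2})$. The sum $\sum_i|1/M_i-1/i|$ has all moments. The maximal Azuma inequality on the ranges $2^{-b}j\le i\le j$, summed over $b$, proves (10).

The same computation applies to any initial vector. Thus $\zeta'_b$, the largest norm of a propagator starting at $2^b$ and ending by $2^{b+1}$, has uniformly bounded moments.

For (11), fix $\delta<1/\beta$ and put $\delta_b=h2^{b/2}$. With probability tending to one as $\epsilon\to0$, both $\zeta'_b$ and $\exp\zeta_{2^b}$ are at most $\delta_b^{-1/10}$ whenever $2^b\le\epsilon N$. The Wronskian identity for (8) reads
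$$\nu\,\mathrm{Im}(\bar z^0_jz^\lambda_j)=(\nu_\lambda^2-\nu^2)\sum_{i<j}m_iy_i^0y_i^\lambda .\tag{13}$$
Suppose that $|z^\lambda_i|\le2|z_i^0|$ up to $j=2^b$. Then (10) and (13) show that $z^\lambda_j/z^0_j$ is within $C\delta_b^{9/10}$ of a real number.

On the next dyadic block, variation of constants shows that the propagators at $\lambda$ and at $0$ differ by at most $C\zeta_b'^3\delta_b$. They are real-linear with determinant one. Hence the ratio $z^\lambda/z^0$ changes on this block by at most
$$C(\zeta_b'^2\delta_b^{9/10}+\zeta_b'^4\delta_b)\le C\delta_b^{1/2}.$$
These bounds sum to $C\epsilon^{1/4}$, which closes the induction. ∎

### B. Level Statistics

Let $\Psi_N(t,\lambda)=2\arg(z_j^\lambda/z_j^0)$ with $j=\lfloor tN\rfloor+1$, chosen continuous in $\lambda$ and zero at $\lambda=0$. The condition $y_{N+1}=0$ becomes
$$\Psi_N(1,\lambda)+2\vartheta_{N+1}\in\pi+2\pi\mathbb Z .$$

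By (11) and Lemma 2, the ratios $|z^\lambda_j/z_j^0|^{\pm1}$ are bounded by a tight random variable, uniformly in $j\le N+1$ and $|\lambda|\le R$. The infinitesimal form of (13), together with (10), then makes $\Psi_N$ increasing and Lipschitz in $\lambda$, with a tight constant.

We may therefore pass to subsequential limits on $(0,1]$. Let $a^\lambda$ be the resulting solutions of (2), and put $d\tilde Z=(\bar a^0/a^0)dZ$. Since $s=\sqrt t$, we have $4\gamma\,dt=4\,ds/\beta s$. Itô's formula and the limit of (13) give
$$d\Psi=\lambda\,ds+2\sqrt\gamma\,\mathrm{Im}\big[(e^{-i\Psi}-1)d\tilde Z\big],\tag{14}$$
$$\partial_\lambda\Psi(1,\lambda)=\frac{\int_0^1|a^\lambda|^2ds}{|a^\lambda(1)|^2}.\tag{15}$$

By (11), $\Psi(t,\lambda)\to0$ in probability as $t\to0$. The difference of two solutions of (14) is a martingale of constant sign. Hence $\Psi$ is the limit of the solutions started from zero at times tending to $0$. This determines its law and shows that it is a function of $\tilde Z$. So are the ratios $|a^\lambda(t)/a^\lambda(1)|$.

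For $\epsilon'<\epsilon$, the limit of $\vartheta_{N+1}$ modulo $\pi$ contains the summand $\int_{\epsilon'}^\epsilon\sqrt\gamma\,\mathrm{Im}\,d\tilde Z$. This Gaussian variable is independent of the other summands and of the increments of $\tilde Z$ on $[\epsilon,1]$. Its variance diverges as $\epsilon'\to0$. The limiting angle is therefore uniform and independent of $\tilde Z$.

In the variable $s$, and after replacing $\tilde Z$ by minus its conjugate, (14) is the equation of Killip and Stoiciu [7, Eq. (7)]. They prove that the preimage under $\Psi(1,\cdot)$ of an independent uniform translate of $2\pi\mathbb Z$ is the scaling limit of the circular $\beta$-ensemble. That limit is $\mathrm{Sine}_\beta$ [8, Corollary 1.7]. This proves Theorem 1(a).

### C. Participation Exponents

The angles are proportional to $M_j^{-3/4}\,\mathrm{Im}\,z^\lambda_{j+1}$. As in (12), the phase of $z_j^\lambda$ advances by an amount of order $j^{-1/2}$ at each step. Its sine therefore exceeds $1/2$ in modulus on a positive fraction of every large dyadic block.

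Apply (10) at $j=N+1$, with $\delta$ arbitrarily small. Normalizing $|z^\lambda_{N+1}|^2=N^{1/\beta}$, we obtain in probability
$$\sum_j\theta_j^2=N^{o(1)}\sum_{j\le N}j^{1/\beta-3/2},\qquad \sum_j\theta_j^4=N^{o(1)}\sum_{j\le N}j^{2/\beta-3}.$$
The exponent of $Np_i$ is thus $(2/\beta-1)_+-(2/\beta-2)_+=D(\beta)$. This proves Theorem 1(b). ∎

We record two more consequences of (10). The share of the nodes $j\le\epsilon N$ in the kinetic energy tends to zero in probability as $\epsilon\to0$, uniformly in large $N$. If $\beta<1$, the same is true of their share in each of the two sums above.

## IV. THE CHARGED PENDULUM

### A. Frozen Coefficients

Let $Q>0$. In (5), replace $S$ by the constant $\bar S(t)$, and replace $q$ in the other two terms by Lebesgue measure on $\mathbb R$. The resulting form $\bar{\mathcal C}_t$ is translation invariant. Its symbol at wave number $k'$ is
$$\bar S k'^2+\int_0^\infty\Big[\frac{(1-\eta)k'^2}r-\frac{2(1-\cos k'r)}{r^3}\Big]dr=k'^2\log\frac{c_0t(1-t)|k'|}h$$
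for a constant $c_0>0$, as one sees by rescaling $r$. We define $T_c$ implicitly by
$$T_c=\kappa\log\big(c_0t(1-t)k/h\big),\qquad k=\nu/\sqrt{gt+T_c}.$$
Then $T_c=Q^2/2+O(\kappa)$ in $C^2_{\rm loc}$.

Decompose $\mathcal B=\mathcal E-\nu^2\int uy\,d\mu$ as $\mathcal B^0+\kappa\mathcal R$, where
$$\mathcal B^0(u,y)=\int(G+T_c)u'y'dx-\nu^2\int uy\,d\mu$$
is the form of the chain (8) at $\lambda=0$.

Put $J=\lfloor\sqrt N\rfloor$, $X_n=x_{nJ}$ and $t_n=nJ/N$. We call $[X_n,X_{n+1}]$ a cell. Its length is $d_n=1+O(\sqrt h\zeta)$. Let $I_n$ and $I_n'$ be the intervals of radius $4$ and $3$ about $X_n$. The frozen versions of our two forms are
$$\mathcal B_n^0=\int\big(T_N(t_n)u'y'-\nu^2uy\big)dx,\qquad \mathcal R_n=\bar{\mathcal C}_{t_n}-\frac{T_c(t_n)}\kappa\int u'y'dx .$$
The symbol of $\mathcal R_n$ is $k'^2\log(|k'|/k_n)$, where $k_n=k(t_n)$. Both frozen forms therefore annihilate the *plane waves* $\psi=\mathrm{Re}(ce^{ik_nx})$. We write $|\psi|=|c|$.

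Fix $\epsilon>0$, on which constants may now depend. Call $n$ *inner* if $t_n\in[\epsilon/2,1-\epsilon/2]$, and *central* if $t_n\in[\epsilon,1-\epsilon]$. Sums over $m$ run over inner indices. Define
$$|w|_n=\sum_m\frac{\|w\|_{H^1(I_m')}}{\langle n-m\rangle^3}+o_n(w),\qquad o_n(w)=\int\frac{|w|\,(dx+dq)}{\langle x-X_n\rangle^3},$$
where the last integral is over the complement of the inner intervals $I'_m$.

**Lemma 4.** *Let $n$ be inner, at distance at least $10$ from the non-inner indices. Let $u$ be supported in $I_n$, and let $\psi$ be a plane wave. Then*
$$|\mathcal R(u,w)|\le C\|u\|_{H^2}|w|_n,\qquad |\mathcal R(u,\psi)|\le\sqrt h\,\zeta\|u\|_{H^1}|\psi|,\tag{16}$$
$$(\mathcal B^0-\mathcal B^0_n)(u,w)=-\nu^2\int uw\,d\tilde\mu+O(h\zeta)\|u\|_{H^1}\|w\|_{H^1(I_n)}.\tag{17}$$
*The whole right side of (17) is at most $\min(\sqrt h\zeta,Ch^{1/3})\|u\|_{H^1}\|w\|_{H^1(I_n)}$. For central $n$,*
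$$|(\mathcal R-\mathcal R_n)(u,w)|\le\|u\|_{C^2}\Big(\sqrt h\sum_m\frac{\zeta\|w\|_{H^1(I'_m)}}{\langle n-m\rangle^3}+Co_n(w)\Big).\tag{18}$$

*Proof.* The first bound in (16) follows from (5), using $W\le C/r$ and $|\Delta u'|\le\sqrt r\|u\|_{H^2}$.

Up to $O(h)$, the distribution function of $\tilde q$ is a sum of the terms $h(q_j-l_j)$. Read away from $X_n$ in either direction, this sum is a martingale. By Burkholder's inequality, $\tilde q$ gives mass $O(\zeta\sqrt{h(r+h)})$ to an interval of the chain of length $r$ whose position relative to $X_n$ is fixed. The same holds for $\tilde\mu$. Since $G+T_c=T_N(t_n)+O(h\zeta)$ on $I_n$, we obtain (17), and integration by parts bounds its right side.

Next write $dq\,dq-dx\,dx'=d\tilde q\,dq+dx\,d\tilde q$, and integrate by parts in the variable carrying $\tilde q$. Near $X_n$ this gives
$$S-\bar S(t_n)=O(\sqrt h\zeta),\qquad W-\bar W=O(\sqrt h\,\zeta r^{-3/2}),$$
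where $\bar W$ is computed with Lebesgue measure. For $r<h$ the second bound follows from $W,\bar W\le C/r$.

If one argument of $\mathcal R-\mathcal R_n$ is $C^2$, the increment of its derivative supplies a factor $r$, and $r^{-1/2}$ is integrable. The first two terms of (5) are then bounded by $\sqrt h\zeta$ times the local $H^1$ norm of the other argument.

In the last term of (5), integrate by parts on each inner cell and take absolute values elsewhere. This proves (18). For a plane wave we may use all cells with $t_m\in[\epsilon/4,1-\epsilon/4]$, which leaves a remainder $O(h^2)$. Since $\mathcal R_n(u,\psi)=0$, the second bound in (16) follows. ∎

### B. Modes Are Locally Plane Waves

Put $\mathbf D=L(H-\nu^2)/h\nu$. Its eigenvalues in a bounded window are $\lambda_i+O(h)$. Let $\mathbf Dy=f$ with $\|y\|+\|f\|\le C$, that is,
$$\mathcal B(u,y)=\frac{h\nu}L\int uf\,d\mu.\tag{19}$$
Define
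$$Y_n=1+\|y\|_{H^1(I_n)}+\|f\|_{L^2(I_n,\mu)},\qquad Y_n^*=\sum_m\frac{\zeta\,Y_m}{\langle n-m\rangle^{3/2}}.$$
By (6), $h\sum_mY_m^2\le C$. The Cauchy–Schwarz inequality then gives
$$h\sum_nY_n^*\le\zeta .\tag{20}$$
Errors of size $\sqrt\kappa\,hY_n^*$ per cell are therefore negligible. We aim for this accuracy.

Let $\psi_n$ be the projection of $y$ onto the plane waves in $L^2(I_n)$, and put $w_n=y-\psi_n$. By summation by parts in (9), each solution of (8) at $\lambda=0$ differs from a plane wave by a relative error $O(\min(\sqrt h\zeta,h^{1/3}))$ in $H^1(I_n)$. Hence there is a unique such solution $\phi$ whose projection is also $\psi_n$. Put $v=y-\phi$.

**Lemma 5.** *For central $n$ we have $o_n(w_n)\le Ch^{3/2}$ and*
$$\sum_m\frac{\zeta\|w_n\|_{H^1(I'_m)}}{\langle n-m\rangle^3}+\|v\|_{H^1(I_n)}\le\sqrt h\,Y_n^*,\qquad \|v\|_{L^2(I_n)}\le\kappa\sqrt h\,Y_n^*.\tag{21}$$
*For $u$ supported in $I_n$ with $\|u\|_{C^2}\le C$,*
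$$\mathcal B(u,y)=\mathcal B_n^0(u,v)+\kappa\mathcal R_n(u,y)+\kappa\mathcal R(u,\psi_n)+O(\sqrt\kappa\,hY^*_n).\tag{22}$$

*Proof.* First let $n$ be as in Lemma 4. By that lemma and (19),
$$|\mathcal B(u,w_n)|\le\sqrt h\zeta Y_n\|u\|_{H^1}\qquad\text{for }u\in H_0^1(I_n).$$
Since $w_n$ is orthogonal to the plane waves, the equation $-T_N(t_n)u''-\nu^2u=w_n$ has a solution in $H_0^2(I_n)$. Testing with it gives
$$\|w_n\|_{L^2(I_n)}\le\sqrt h\zeta Y_n+C\kappa|w_n|_n .$$

Next test with $\chi^2w_n$, where $\chi$ is a smooth cutoff in $I_n$ that equals one on $I'_n$. The $W$ term is at least $-C\kappa|w_n|_n^2$, because
$$\Delta(\chi^2w')\,\Delta w'=(\Delta(\chi w'))^2-w'(x)w'(x')(\Delta\chi)^2$$
and $|\Delta(\chi\chi'w)|\le C\sqrt r\|w\|_{H^1(I_n)}$. Also $G+\kappa S\ge c$. Hence $\rho_n=\|w_n\|_{H^1(I_n')}$ satisfies
$$\rho_n\le\sqrt h\zeta Y_n+C\sqrt\kappa\,|w_n|_n .$$

Neighboring plane waves are both close to $y$ on the overlap of their intervals, and their wave numbers differ by $O(h)$. Telescoping gives
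$$\|w_n\|_{H^1(I'_m)}\le C\sum_{i\text{ between }n\text{ and }m}\big(\rho_i+h\langle m-i\rangle Y_i\big).\tag{23}$$
Let $n'$ be the distance from $n$ to the non-inner indices. Both $|\psi_n|$ and $\|y\|_{L^2(dx+dq)}$ are $O(h^{-1/2})$, so $o_n(w_n)\le Ch^{-1/2}\langle n'\rangle^{-2}$. Using $h\langle n-i\rangle^{-1}\le C\sqrt h\langle n-i\rangle^{-3/2}$, we obtain
$$\rho_n\le\sqrt hY_n^*+\frac{Ch^{-1/2}}{\langle n'\rangle^2}+C\sqrt\kappa\sum_m\frac{\rho_m}{\langle n-m\rangle^2}.$$
This holds trivially for $n'<10$ as well. Since $\kappa\to0$, a Neumann series removes the last term. Inserting the result in (23) proves the first bound in (21).

For $u\in H^2_0(I_n)$ we now have
$$\mathcal B^0(u,v)=\mathcal B(u,y)-\kappa\mathcal R(u,\psi_n+w_n)=O(\kappa\sqrt hY_n^*)\|u\|_{H^2}.$$
The first test function argument, applied to $v$, proves the second bound in (21).

For (22), we use $\mathcal B^0(u,y)=\mathcal B^0(u,v)$, together with (17) and (18). It remains to bound $\int uv\,d\tilde\mu$. Mollify the distribution function of $\tilde\mu$ at scale $\kappa$. In $L^2(I_n)$, the error is $O(\sqrt{h\kappa}\,\zeta)$ and the derivative of the mollified function is $O(\sqrt{h/\kappa}\,\zeta)$. Pair the former with $(uv)'$ and the latter with $uv$. By (21), both terms are $O(\sqrt\kappa\,hY^*_n)$. ∎

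### C. Reduction to a Kicked Chain

Fix a smooth step $\chi$, equal to $1$ for $x\le-1$ and to $0$ for $x\ge1$. Put
$$\chi_n=\chi(\cdot-X_n),\qquad e_n=e^{-ik_n(x-X_n)},\qquad u_n=(\chi_{n+1}-\chi_n)e_n .$$
With $c_n=i/(k_nT_N(t_n)^{3/4})$, define
$$\ell_n(w)=c_n\mathcal B^0_n(\chi_ne_n,w),\qquad \hat\ell_n(w)=c_n\mathcal R_n(\chi_ne_n,w).$$
In these formulas the frozen operators act on $\chi_ne_n$, and the result is integrated against $w$.

Both operators annihilate $e_n$. So the kernel of $\ell_n$ is supported in $|x-X_n|\le1$. By one integration by parts, the kernel of $\hat\ell_n$ is $O(\langle x-X_n\rangle^{-3})$, and its derivative in $k_n$ is $O(\langle x-X_n\rangle^{-2})$. On plane waves each functional is proportional to the derivative of its symbol at $k_n$:
$$\psi=T_N^{-1/4}\mathrm{Re}(z\bar e_n)\quad\Longrightarrow\quad \ell_n(\psi)=z,\qquad \hat\ell_n(\psi)=\frac z{2T_N}.$$

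Let $\phi_n$ be the solution of (8) at $\lambda=0$ with $\ell_n(\phi_n)=(\ell_n+\kappa\hat\ell_n)(y)$. By (21),
$$\phi_n-\phi=\frac{\kappa}{2T_N}\psi_n+O(\kappa\sqrt hY_n^*)\quad\text{in }H^1(I_n).\tag{24}$$

Write $\ell_n^+=e^{-ik_nd_n}\ell_{n+1}$, and likewise $\hat\ell_n^+$. The frozen coefficients change by $O(h)$ from one cell to the next. Hence $c_n\mathcal B_n^0(u_n,\cdot)$ and $c_n\mathcal R_n(u_n,\cdot)$ equal $\ell_n^+-\ell_n$ and $\hat\ell_n^+-\hat\ell_n$, up to kernels of size $O(h\langle x-X_n\rangle^{-2})$. Equations (19) and (22) with $u=u_n$ thus become
$$\ell_n^+(\phi_{n+1})-\ell_n(\phi_n)=(\ell_n^+-\ell_n)(\phi)-\kappa c_n\mathcal R(u_n,\psi_n)+\frac{h\nu c_n}L\int u_nf\,d\mu+O(\sqrt\kappa\,hY_n^*).$$
Subtract $(\ell_n^+-\ell_n)(\phi_n)$ from both sides. Since $\phi_n-\phi$ solves (8), equations (17) and (24) give
$$\begin{aligned}\ell_n^+(\phi_{n+1}-\phi_n)={}&-\kappa c_n\Big[\mathcal R(u_n,\psi_n)+\frac{k_n^2}2\int u_n\psi_n\,d\tilde\mu\Big]\\&+\frac{h\nu c_n}L\int u_nf\,d\mu+O(\sqrt\kappa\,hY_n^*).\end{aligned}\tag{25}$$

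We now linearize the bracket in the $\xi_j$, allowing errors $O(h\zeta|\psi_n|)$. Take $|\psi_n|=1$ and put the origin at $X_n$. By Lemma 4 we may replace $d_n$ by $1$ in $u_n$. Let $\bar q$ be Lebesgue measure on $[-t_n/h,(1-t_n)/h]$, and extend the kernel $F$ of the pair $(u_n,\psi_n)$ symmetrically. Since $\mathcal C_{\bar q}-\bar{\mathcal C}_{t_n}=O(h)$ on this pair,
$$\mathcal R(u_n,\psi_n)=\int F_1\,d(q-\bar q)+\frac12\iint F\,d(q-\bar q)\,d(q-\bar q)+O(h),$$
where $F_1(x)=\int F(x,x')\,\bar q(dx')$.

The kernel $F$ has the following properties, by (4).

- It vanishes when both points lie on the same side of the support of $u_n$.
- It equals $r^{-2}\int u_n'\psi_n'$ when they lie on opposite sides.
- If one point is in the support and the other is far away, then $F=O(r^{-2})$. Its derivative in the far point and its mixed derivative are $O(r^{-3})$.
- Near the diagonal it is $|r|$ times a smooth function.

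The distribution function of $q-\bar q$, counted from the origin, is $O(\zeta\sqrt{h\langle x\rangle})$. Two integrations by parts therefore bound the double integral by $O(h\zeta)$. The same properties give
$$F_1(x)=\frac{k_n^2\int u_n\psi_n}{\langle x\rangle}+O(\langle x\rangle^{-2}+h),\qquad F_1'(x)=O(\langle x\rangle^{-2}).$$
Comparison with a Riemann sum yields
$$\int F_1\,d(q-\bar q)=h\sum_jF_1(x_j)(q_j-l_j)+O(h\zeta).$$
Finally we replace $x_j$ by $r_{nj}=h(j-nJ)$. On each side of the origin the error is a martingale sum; on the left, first replace $x_j$ by $x_{j+1}$ at a cost $O(h)$. Its $L^p$ norms are of order $(h^3\sum_j\langle r_{nj}\rangle^{-3})^{1/2}=O(h)$. The $\tilde\mu$ term in (25) is treated in the same way.

On cell $n$, let $a_j$ be the variable of Section II C associated with $\phi_n$. The leading term of (25) is $O(\kappa\sqrt hY_n^*)$, so it tolerates relative errors $O(\sqrt h\zeta)$. Within such errors, $\ell_n$ equals $z_{nJ}$ on solutions of (8), and $a_j$ is constant on a cell. Also, by (21),
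$$\ell_n(\psi_n)=\frac{\ell_n(\phi_n)}{1+\kappa/2T_N}+O(\sqrt hY_n^*).\tag{26}$$

We have shown that $a_j$ follows (9) inside each central cell, and jumps at the end of cell $n$ by
$$\kappa K_na+\frac{h\nu c_n}Le^{-i\varphi_{nJ}}\int u_nf\,d\mu+O(\sqrt\kappa\,hY_n^*).\tag{27}$$
The *kick* $K_n=h\sum_jK_{nj}(\xi_j)$ is a real-linear map of $\mathbb C$. It is linear in the $\xi_j$ with deterministic coefficients, and
$$K_{nj}(\xi_j)\,a=\frac{q_j-l_j}{\langle r_{nj}\rangle}\Big(i\varsigma(t_n)a+\hat\varsigma(t_n)e^{-2i\varphi_{nJ}}\bar a\Big)+O(\langle r_{nj}\rangle^{-2}+h)|a|.\tag{28}$$
The functions $\varsigma$ and $\hat\varsigma$ converge in $C^1_{\rm loc}$. The function $\varsigma$ is real, with limit $-\nu/(2T^{3/2})$.

### D. The Kicks Only Rotate the Amplitude

The kicks are not negligible, because $\kappa\sum_n\langle r_{nj}\rangle^{-1}\to Q^2$. They also depend on the disorder ahead of the current cell, so Lemma 2 does not apply to them directly.

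Assume that $\nu/\sqrt{T(t)}\notin\pi\mathbb Z$ for almost every $t$. This excludes at most countably many $\nu$.

**Lemma 6.** *On the central range, the propagators of the kicked chain differ by $o(1)$, uniformly and in probability, from those of Lemma 2 with $\varpi=-Q^2\nu/(2T^{3/2})$.*

*Proof.* We use the second-order expansion familiar from rough path theory [13, 14]. Replace $1+\kappa K_n$ by $(1+\kappa K_n/J)^J$. The difference fits into the error in (27).

Both propagators are now products of $O(N)$ factors $1+V_i$. Each $V_i$ is a linear form in the $\xi_j$, plus $O(h^2\zeta)$. For a run $\mathcal I$ of $N|\mathcal I|$ consecutive factors, put
$$\mathbb V_{\mathcal I}=\sum_iV_i,\qquad \mathbb W_{\mathcal I}=\sum_{i<i'}V_{i'}V_i .$$
Let $hb_j$ be the sum of the norms of the coefficients of $\xi_j$ in the run. Since $\kappa\log N$ is bounded, (28) gives $b_j\le C$ and $h^2\sum_jb_j\le C|\mathcal I|$.

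The coefficient of $\xi_j\xi_{j'}$ in $\mathbb W_{\mathcal I}$ is $O(h^2b_jb_{j'})$. The moment inequalities for linear and quadratic forms in bounded independent variables therefore give
$$\mathbb V_{\mathcal I}=O(\zeta|\mathcal I|^{1/2}),\qquad \mathbb W_{\mathcal I}=O(\zeta|\mathcal I|).$$
By dyadic chaining [14, Theorem 3.1], a single tight variable $K$ satisfies $|\mathbb V_{\mathcal I}|\le K|\mathcal I|^{2/5}$ and $|\mathbb W_{\mathcal I}|\le K^2|\mathcal I|^{4/5}$ for all runs. Whenever $K|\mathcal I|^{2/5}$ is small,
$$\prod_{i\in\mathcal I}(1+V_i)=1+\mathbb V_{\mathcal I}+\mathbb W_{\mathcal I}+O(K^3|\mathcal I|^{6/5}).\tag{29}$$
To see this, split the run into two nearly equal halves and multiply their expansions. The terms of degree at most two combine exactly, and the new error is $O(K^3|\mathcal I|^{6/5})$. Since $(1/3)^{6/5}+(2/3)^{6/5}<1$, induction on the length closes.

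Now use a partition of small fixed mesh. The remainders in (29) have a small sum. So do the terms of $\mathbb W_{\mathcal I}$ containing a factor $O(h^2\zeta)$, which are $O(\zeta|\mathcal I|^{3/2})$. It suffices to compare the rest of $\mathbb V_{\mathcal I}+\mathbb W_{\mathcal I}$ for the two chains on a fixed macroscopic interval.

Let $j/N\to t$, where $t$ is not an endpoint of this interval and $\nu/\sqrt{T(t)}\notin\pi\mathbb Z$. In $\kappa\sum_nK_{nj}$, the following contributions tend to zero:

- the remainder in (28);
- the cells with $|t_n-t|>\delta$, for any fixed $\delta>0$;
- the $\bar a$ terms, by summation by parts, uniformly over partial sums.

What remains tends to $i\varpi(t)(q_j-l_j)$ if $t$ lies in the interval, and to zero otherwise. Half of it comes before step $j$ and half after.

Consequently the coefficients of $h\xi_j$ and of $h^2\xi_j\xi_{j'}$ agree asymptotically in the two chains, for almost every pair of macroscopic positions. They are bounded. By dominated convergence, the linear forms and the centered quadratic forms differ by $o(1)$ in $L^2$.

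The means involve only $j=j'$. In them, the $\bar a$ parts of the kicks vanish as above. The $\bar a$ part of step $j$, multiplied by a kick or a rotation, averages out over $j$. The remaining factors are imaginary scalars, which commute. Their ordered products add up to the product of the generators of step $j$ and of the rotation, plus half the square of the latter. This is exactly the contribution of the rotation in the other chain. ∎

### E. Boundary Conditions and Completeness

Now let $\nu$ be random, as in Theorem 2. Integrating over $\nu$ and applying Lemma 1 gives
$$\limsup_N\mathbb E\sum_{|\lambda_i|\le R}\mathfrak e_i(E_\epsilon)\le CR\epsilon^{1/3}.$$
We pass to a subsequence and use Skorokhod's representation, for countably many $\epsilon$ and $R$. We may then assume that, almost surely:

- the propagators converge;
- the errors in (27), summed by (20), tend to zero;
- all the variables $\zeta$ in $Y_n^*$ are eventually at most $h^{-1/10}$;
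- for every $R$,
$$\lim_{\epsilon\to0}\limsup_N\sum_{|\lambda_i|\le R}\mathfrak e_i(E_\epsilon)=0.\tag{30}$$

In this subsection we fix such an outcome. Say that a sequence of displacements $y$ has the continuous *envelope* $a$ if
$$y_j-T^{-1/4}\mathrm{Re}\big(ae^{i\Phi+i\varphi_j}\big)\to0$$
uniformly on each central range, with all functions evaluated at $j/N$.

**Lemma 7.** *Suppose $(\mathbf D-\lambda_N)y=f$, where $\lambda_N\to\lambda$, the norms $\|y\|$ and $\|f\|$ are bounded, and $f$ has envelope $b$. Then along a subsequence $y$ has an envelope $a$, which solves (2) with $\lambda a$ replaced by $\lambda a+b$. On central ranges the angles are bounded, and*
$$\theta_j+\nu T^{-3/4}\mathrm{Im}\big(ae^{i\Phi+i\varphi_j}\big)\to0\quad\text{in mean square.}$$

The inhomogeneous equation is understood through variation of constants.

*Proof.* Apply (27) with source $\lambda_Ny+f$, and use variation of constants. By (20), $a_j$ is bounded at some point. By Cauchy–Schwarz, the source terms have equicontinuous partial sums. Hence a subsequence of the $a_j$ converges locally uniformly.

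By (21) and (26), $Y_n\le C+\sqrt hY_n^*$. Starting from $Y_n\le Ch^{-1/2}$, this gives $Y_n\le Ch^{-1/10}$ on central ranges. On a smaller range we then get $\sqrt hY_n^*\to0$. Thus $y$ is uniformly close in $H^1(I_n)$ to the claimed wave. Inserting this wave in (27) turns the source into $\frac i2(\lambda a+b)\,ds$, since the terms containing $e^{-2i\varphi_{nJ}}$ average out.

It remains to bound the angles. Extend $W$ symmetrically, and consider the transverse force
$$P(x)=(G+\kappa S)y'(x)+\kappa\int W(x,x')\big(y'(x)-y'(x')\big)dx'.$$
By (5) and (19), $P$ has bounded variation on $I_n$. Its smooth local averages are bounded, so $P$ is bounded. Let $\chi$ be a cutoff in $I_n$, and evaluate $\chi P$ where $|\chi y'|$ approaches its supremum. Positivity of $W$ and the bound $W|\Delta\chi|\le C$ give
$$c\sup|\chi y'|\le\sup|\chi P|+C\|y'\|_{L^1(|x-X_n|\le5)}.\qquad∎$$

By Lemma 7 and (30), orthonormal modes in a bounded window have envelopes that are orthonormal for the inner product $\frac L2\mathrm{Re}\int\bar{\tilde a}a\,ds$. The normalized solutions of (2) with $|\lambda|\le R$ form a compact set. Each window therefore contains boundedly many modes. Along a further subsequence, they all converge.

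There is at least one limiting mode. Otherwise $\|\mathbf D^{-1}\|\to0$, and Lemma 7 applied to $y=\mathbf D^{-1}f$ would force every envelope $b$ to vanish. Call this mode $\tilde y$ and its envelope $\tilde a$.

Let $y$ be as in Lemma 7, with $b$ compactly supported. Then $a$ extends continuously to $[0,1]$. Conservation of flux takes the form
$$\mathcal B(\chi_n\tilde y,y)-\mathcal B(\chi_ny,\tilde y)=\frac{h\nu}L\int\chi_n\big(\tilde y\,\mathbf Dy-y\,\mathbf D\tilde y\big)d\mu .$$
On the left, the last two terms of (5) contribute $O(\kappa)$, since every surviving term contains $\Delta\chi_n$ or $\chi_n'$. The remaining term is
$$\int(G+\kappa S)\chi_n'(\tilde yy'-y\tilde y')\,dx,$$
which tends to $\nu\,\mathrm{Im}(\bar{\tilde a}a)(t)$ as $t_n\to t$. By Cauchy–Schwarz and (30), the limit of the right side tends to zero with $t$. The same argument with $1-\chi_n$ applies at the support. Hence
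$$a(0)\in e^{i\alpha_0}\mathbb R,\qquad a(1)\in e^{i\alpha_1}\mathbb R,\tag{31}$$
where $\alpha_0=\arg\tilde a(0)$ and $\alpha_1=\arg\tilde a(1)$.

Every limiting mode is thus an eigenfunction of (2) with the boundary conditions (31). These eigenvalues are simple, so by orthogonality none is attained twice.

None is missed either. Suppose that an eigenvalue $\lambda$, with eigenfunction $a_0$, is not a limit. Then $(\mathbf D-\lambda)^{-1}$ is bounded. For every compactly supported continuous $b$, Lemma 7 yields a solution of the inhomogeneous equation that satisfies (31). Green's identity
$$d\,\mathrm{Im}(\bar a_0a)=\tfrac12\mathrm{Re}(\bar a_0b)\,ds$$
then gives $\mathrm{Re}\int\bar a_0b\,ds=0$ for all such $b$, which is impossible.

Let $\Xi_N$ be the configuration of the points $\lambda_i$, marked by $(\mathfrak e_i,p_i^\epsilon)$. Let $\Xi(Z,\alpha)$ be the spectrum of (2) and (31). We mark each of its points by the normalized measure $|a|^2ds$ and by the ratio (3) with $|a|^2$ in place of $A_\nu$. Lemma 7 and (30) give convergence of the marks. The factor $2/3$ in (3) arises because $\sin^2$ and $\sin^4$ have means $1/2$ and $3/8$.

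We have proved that, almost surely, $\Xi_N$ is precompact and each of its limit points has the form $\Xi(Z,\alpha)$.

### F. Averaging Out the Boundary Conditions

The angles $\alpha$ may depend on $Z$ and on the subsequence. We show that they do not affect the limit law.

Put $dZ^u=e^{-ius}dZ$. Replacing $a$ by $e^{-ius/2}a$ in (2) gives
$$\Xi(Z,\alpha_0,\alpha_1)-u=\Xi(Z^u,\alpha_0,\alpha_1-u/2).$$
Let $\mathcal F$ be a bounded continuous function of marked configurations, and set
$$\mathcal F_R(\Xi)=\frac1{2\pi R}\int_0^{2\pi R}\mathcal F(\Xi-u)\,du,\qquad R\in\mathbb N .$$
For deterministic $\alpha$, the mean of $\mathcal F_1(\Xi(Z,\alpha))$ is the mean of $\mathcal F$ with $\alpha_1$ uniform. By rotation invariance of $Z$ it does not depend on $\alpha$. Call it $\bar{\mathcal F}(\nu)$.

The map $Z\mapsto Z^{2\pi}$ preserves Wiener measure. It is mixing, since covariances of Wiener integrals decay under its iterates by the Riemann–Lebesgue lemma. A shift by $2\pi$ leaves the boundary lines (31) unchanged. Furthermore, Green's identity shows that $\partial_\lambda(2\arg a(1))$ is the positive quantity in (15), so $\Xi(Z,\alpha)$ is continuous in $\alpha$.

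Birkhoff's theorem, for variables with values in the continuous functions of $\alpha$, now gives
$$\sup_\alpha\big|\mathcal F_R(\Xi(Z,\alpha))-\bar{\mathcal F}(\nu)\big|\to0\quad\text{almost surely as }R\to\infty .$$
By the preceding subsection and bounded convergence,
$$\lim_{R\to\infty}\limsup_N\ \mathbb E\big|\mathcal F_R(\Xi_N)-\bar{\mathcal F}(\nu)\big|=0 .$$
Finally, shifting $\Xi_N$ by $u$ amounts to shifting $\nu$ by $hu/2L$. This changes the law of $\nu$ by $o(1)$ in total variation. Hence $\mathcal F_R(\Xi_N)$ and $\mathcal F(\Xi_N)$ have asymptotically the same mean, also after multiplication by a continuous function of $\nu$. The limit does not depend on the subsequence. This proves Theorem 2, together with convergence of the marks. ∎

## V. MODE SHAPES AND THEIR PARTICIPATION RATIO

For $Q>0$ we have just proved convergence of the marked process. For $Q=0$ it follows from Lemma 2 and Section III. In that case it also holds for $\epsilon=0$: for $\beta<1$ by the last paragraph of Section III C, and for $\beta>1$ by Theorem 1(b). The single value of $\nu$ with $\beta=1$ does not affect the integral in Theorem 3.

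In each case the limiting points are those $\lambda$ at which a phase with derivative (15) meets an independent uniform translate of $2\pi\mathbb Z$. Following [9], we integrate over this translate:
$$\mathbb E\sum_{0<\lambda<2\pi}\mathcal F(\text{mark of }a^\lambda)=\int_0^{2\pi}\frac{d\lambda}{2\pi}\int_0^1\mathbb E\Big[\frac{|a^\lambda(u)|^2}{|a^\lambda(1)|^2}\,\mathcal F(\text{mark of }a^\lambda)\Big]ds(u).$$

By (2), $\log|a^\lambda|$ is a Brownian motion with unit drift in the time $\Gamma$. The weight $|a^\lambda(u)/a^\lambda(1)|^2$ is an exponential martingale of mean one. By Girsanov's theorem, it changes the drift to $-1$ after time $u$. Under the weighted law, $|a^\lambda|^2$ is therefore proportional to $A_\nu$ with $U=u$. The right side is thus the expectation that appears in Theorem 3.

For $\mathcal F\ge0$, averaging over $\nu$ and applying Fatou's lemma gives the lower bound in Theorem 3. Apply this lower bound with $\mathcal F=1$ on compact subintervals of $(0,\nu_1)$, and combine it with the upper bound of Lemma 1 at $\nu_2$. This proves the theorem for $\mathcal F=1$. The lower bound for $\sup\mathcal F-\mathcal F$ then supplies the upper bound for general $\mathcal F$. ∎

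*Summary.* We have found the level statistics and mode shapes of the three disordered pendula of [1] at frequencies of order $\sqrt N$. Gravity alone produces $\mathrm{Sine}_\beta$ for every $\beta>0$, and the participation exponent changes form at $\beta=2$ and $\beta=1$. The Coulomb interaction acts in this window as an added tension $Q^2/2$. Disorder in the charges only rotates the wave amplitude, and it drops out of the limit.

We have not treated modes of fixed index or frequencies much larger than $\sqrt N$. For charged pendula, we have not removed the average over $\nu$, nor controlled the contribution of the two ends to the participation ratio of the angles.

## References

[1] J. Feinberg and R. Riser, *Dynamics of disordered mechanical systems with large connectivity, free probability theory, and quasi-Hermitian random matrices*, arXiv:2106.01117.

[2] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009), arXiv:0712.2000.

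[3] E. Kritchevski, B. Valkó and B. Virág, Commun. Math. Phys. **314**, 775 (2012), arXiv:1107.3058.

[4] H. Matsuda and K. Ishii, Prog. Theor. Phys. Suppl. **45**, 56 (1970).

[5] F. Delyon, B. Simon and B. Souillard, Ann. Inst. H. Poincaré Phys. Théor. **42**, 283 (1985).

[6] A. Kiselev, Y. Last and B. Simon, Commun. Math. Phys. **194**, 1 (1998).

[7] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009), arXiv:math-ph/0608002.

[8] F. Nakano, J. Stat. Phys. **156**, 66 (2014), arXiv:1312.6901.

[9] B. Rifkind and B. Virág, Geom. Funct. Anal. **28**, 1394 (2018), arXiv:1605.00118.

[10] L. Dumaz and C. Labbé, *The delocalized phase of the Anderson Hamiltonian in 1-d*, arXiv:2102.05393.

[11] H. Jiang and Y. Shi, *All-disorder localization for the one-dimensional Anderson model with power-law hopping*, arXiv:2611.02724.

[12] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

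[13] A. M. Davie, *Differential equations driven by rough paths: an approach via discrete approximation*, Appl. Math. Res. Express (2008).

[14] P. K. Friz and M. Hairer, *A Course on Rough Paths* (Springer, 2014).

Equation and theorem numbers in [3], [7] and [8] refer to the arXiv versions.
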